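# Superlinear Convergence of Distributed Least Squares via Iterative SOR Preconditioning under Delays and Message Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed IPG-SOR algorithm for multi-agent linear least squares on an unreliable server-agent network. The convergence theorem of Liu and Chakrabarti assumes synchronous communication and gives a linear rate for rank-deficient data. We show that their algorithm can diverge when run on outdated messages, and we repair it by changing only the gradient used by the server. The resulting algorithm coincides with theirs when no message is late. It converges superlinearly for data of any rank, under every pattern of bounded delays and losses, whenever the relaxation parameter lies below an explicit threshold. Worst-case examples show that this threshold is exact and that our iteration count is tight up to a constant factor.

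## I. Introduction

When the data of a large problem are spread over many machines, distributed optimization lets each machine work on its own share and exchange only intermediate results. The number of exchanges then often determines the running time. Links that make exchanges expensive also tend to delay or drop messages, so a useful guarantee should remain valid on such links.

We consider $N$ agents connected to a server. Agent $i$ owns $A_i\in\mathbb R^{n_i\times d}$ and $b_i\in\mathbb R^{n_i}$, and the common task is to minimize
$$F(x)=\sum_{i=1}^N\tfrac12\|A_ix-b_i\|^2. \tag{1}$$
The minimizer need not be unique, and the minimum $F^*$ need not be zero.

For this problem, Liu and Chakrabarti [1] proposed an iteratively preconditioned gradient-descent (IPG) method whose preconditioner is updated by successive over-relaxation (SOR). Their main theorem gives linear convergence, and a corollary gives superlinear convergence when the minimizer is unique. Both assume that every reply arrives on time. They expect convergence under asynchronous communication as well, and leave its proof open. We settle this question for bounded delays. Our contributions are:

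- We show that the algorithm of [1] can diverge on outdated messages, and give a correction that needs no additional data from the agents.
- We prove superlinear convergence for any rank and any initial values (Theorem 1). With delays at most $\tau$, the error decays essentially as $\rho^{t^2/(2(\tau+1))}$ for an explicit $\rho<1$. This improves the linear rate of [1] even when $\tau=0$.
- We determine the exact worst-case range of the relaxation parameter $\omega$ (Theorem 2). If $\Lambda>1$ bounds the diagonally normalized Hessian, the threshold is $2/(1+2\tau\Lambda)$ for arbitrary delays and $2/(1+\tau\Lambda)$ for at most $\tau$ consecutive losses. We also prove a matching lower bound on the iteration count.

Section II reviews earlier work, and Section III describes the algorithm. Section IV proves convergence, Section V gives the worst-case examples, and Section VI concludes.

## II. Background

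### A. IPG & IPG-SOR

For a parameter $\beta\ge0$, put
$$H_i=A_i^TA_i,\qquad H=\sum_iH_i,\qquad B_i=H_i+\tfrac\beta NI,\qquad B=H+\beta I.$$
We assume $H\neq0$. Let $D$ and $L$ be the diagonal and strictly lower parts of $B$. We assume $D\succ0$, which for $\beta=0$ only excludes variables that do not occur in (1). For $\omega\in(0,2)$, let $M=D/\omega+L$ and $P=M^{-1}$.

Given an estimate $x(t)$ and a preconditioner $K(t)$, agent $i$ returns
$$g_i(t)=A_i^T(A_ix(t)-b_i),\qquad R_i(t)=B_iK(t)-\tfrac1NI. \tag{2}$$
With $g(t)=\sum_ig_i(t)$, the distributed IPG-SOR iteration is
$$K(t+1)=K(t)-P\sum_iR_i(t),\qquad x(t+1)=x(t)-K(t+1)g(t). \tag{3}$$
The earlier IPG method [2] has a scalar step size in place of $P$.

Let $\lambda_1$ and $\lambda_r$ be the largest and smallest nonzero eigenvalues of $H$, and let $q=\beta/(\lambda_r+\beta)$. Theorem 1 of [1] states that, for some $\rho_\omega<1$,
$$\|g(t+1)\|\le\big(q+\lambda_1\rho_\omega^{t+1}\|K(0)-B^{-1}\|_F\big)\|g(t)\|. \tag{4}$$
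For singular $H$ this needs $\beta>0$, so the resulting rate is linear.

The proof in [1] bounds $\|I-PB\|$ by the spectral radius, which is not valid in general. For $B=\begin{pmatrix}1&2\\2&5\end{pmatrix}$ and $\omega=1$, the spectral radius is $4/5$ and the norm exceeds $2$. We therefore work in energy norms and use no result of [1].

### B. Related Work

Convergence of synchronous SOR for $0<\omega<2$ is the Ostrowski–Reich theorem [3], extended to semidefinite matrices by Keller [4]. Explicit rates, and the need for a factor $\log d$ in them, are due to Oswald [5]; see [6], [7] for refinements. Our Lemma 2 starts from the same energy identity and has Oswald's form when $\tau=0$. Error exponents quadratic in $t$ are known for synchronous Richardson iterations driven by a recursively improved inverse [8].

Classical asynchronous relaxation [9] requires the entrywise absolute value of the iteration matrix to have spectral radius below one, which positive definiteness does not ensure. The work closest to our preconditioner recursion concerns incremental aggregated gradients. Sun et al. [10] allow step sizes below $2/(2\tau+1)$ divided by the total Lipschitz constant, and Feyzmahdavian and Johansson [11] give explicit linear rates. We borrow from these analyses the idea of charging the delay error to recent steps. They treat scalar step sizes and do not cover the nonsymmetric matrix $P$. Treating the interval between two received messages as one unit is standard in sampled-data control [12].

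DAve-QN [13] is asynchronous and superlinear, but its guarantee is local and needs strong convexity. Our prediction rule is related to the Smith predictor [14] and to curvature-aided gradients [15]. We know of no earlier convergence result for asynchronous IPG-SOR, and of no earlier exact range of $\omega$ for SOR with delayed residuals.

## III. Proposed Approach

Iterations are counted by the server. At iteration $t$ it holds one reply (2) from each agent $i$, computed for the iteration $s_i(t)$. This time stamp is known to the server and satisfies
$$\max\{0,t-\tau_i\}\le s_i(t)\le t. \tag{5}$$
Call link $i$ *lossy* if each reply arrives at once or never, so that $s_i(t)\in\{t,s_i(t-1)\}$ for $t\ge1$. On a *general* link, only (5) is assumed. Both kinds may be present. Set
$$\tau=\max_i\tau_i,\qquad \theta_i=\begin{cases}\tau_i&\text{on a lossy link},\\2\tau_i&\text{on a general link}.\end{cases}$$

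> **Algorithm 1** (asynchronous IPG-SOR). The server chooses $x(0)$, $K(0)$, $\beta$, $\omega$ and one of the two rules in Step 4, and forms $P$. It then runs Steps 1–4 for $t=0,1,2,\dots$

### A. Steps in Iteration $t$

**Step 1:** The server broadcasts $x(t)$ and $K(t)$, labeled by $t$.

**Step 2:** An agent that receives a broadcast evaluates (2) and replies.

**Step 3:** From the replies it currently holds, the server computes
$$K(t+1)=K(t)-P\sum_iR_i(s_i(t)). \tag{6}$$

**Step 4:** The server sets $x(t+1)=x(t)-K(t+1)\hat g(t)$, with $\hat g(t)$ given by the chosen rule.

*Holding rule.* Keep a counter $a$, initially $0$. If $s_i(t)\ge a$ for all $i$, put $\hat g(t)=\sum_ig_i(s_i(t))$ and reset $a=t+1$. Otherwise put $\hat g(t)=0$. The preconditioner thus keeps improving while $x$ is held.

*Prediction rule.* Form $J_i(s)=R_i(s)+\frac1NI-\frac\beta NK(s)$, which equals $H_iK(s)$, and put
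$$\hat g(t)=\sum_i\Big[g_i(s_i(t))-J_i(s_i(t))\sum_{u=s_i(t)}^{t-1}\hat g(u)\Big]. \tag{7}$$
Under this rule, $x$ is updated at every iteration.

When $\tau=0$, both rules give exactly (3).

### B. Algorithm Complexity

Apart from time stamps, the messages and the agents' computations are those of [1]. Each message has $O(d^2)$ entries. The server uses $O(Nd^2+d^3)$ operations per iteration and stores $O((N+\tau)d^2)$ numbers.

### C. Remarks

Some correction in Step 4 is necessary. Take $N=d=1$, $H=1$, $b_1=0$ and $K(0)=1/(1+\beta)$, so that $K(t)$ is constant. Suppose only every third reply arrives, and the server reuses its last gradient in (3). Then
$$x(3k+3)=\Big(1-\frac3{1+\beta}\Big)x(3k).$$
For $x(0)\ne0$, this diverges for every $\omega$ and every $\beta<1/2$.

If the network does not guarantee (5), the server can enforce it by pausing. As in [1], forming $P$ requires the collective matrix $H$, with which a direct solution would also be possible. Our results concern the IPG-SOR iteration, in exact arithmetic, and not the communication complexity of (1).

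## IV. Convergence Analysis

For $C\succeq0$, write $\|z\|_C=(z^TCz)^{1/2}$ and let $C^+$ be the pseudoinverse. On the range $\mathcal R$ of $H$, use the norm $\|y\|_*=\|y\|_{H^+}$. All $g_i(t)$ and $\hat g(t)$ lie in $\mathcal R$, and
$$\|g(t)\|_*^2=2\big(F(x(t))-F^*\big).$$
The initial preconditioner enters through
$$\eta=\max\{\|(K(0)-B^+)y\|_B:\ y\in\mathcal R,\ \|y\|_*\le1\}.$$
For $K(0)=0$ we have $\eta\le1$.

Let $\Lambda\ge1$ and $\mu$ be the largest and smallest nonzero eigenvalues of $D^{-1/2}BD^{-1/2}$. Define
$$\Theta=\lambda_{\max}\Big(D^{-1/2}\sum_i\theta_iB_i\,D^{-1/2}\Big)\le\Lambda\max_i\theta_i,$$
$$c=\frac2\omega-1,\qquad \ell=\log_2(2d),\qquad m=\frac1\omega+\frac{\Lambda\ell}2.$$
Our condition on the relaxation parameter is $c>\Theta$, that is,
$$0<\omega<\frac2{1+\Theta}. \tag{8}$$
For $\tau=0$ this is the classical range $(0,2)$. Under (8), define $\rho$ by
$$1-\rho^2=\frac{c-\Theta}{\big(m/\sqrt\mu+\sqrt{3\tau c}\,\big)^2}. \tag{9}$$
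Since $m>(c+\Lambda)/2\ge\sqrt{c\mu}$, we may take $\rho\in(0,1)$.

### A. Convergence Proof

We begin with two lemmas.

**Lemma 1.** Fix a link $i$ and real numbers $\xi_0,\dots,\xi_{T-1}$, and put $\Xi_t=\sum_{u=s_i(t)}^{t-1}\xi_u$. Then
$$2\sum_{t<T}\xi_t\Xi_t\le\theta_i\sum_{t<T}\xi_t^2,\qquad \sum_{t<T}\Xi_t^2\le\tau\theta_i\sum_{t<T}\xi_t^2.$$

*Proof:* Join $u$ and $t$ by an edge when $s_i(t)\le u<t$. By (5), every degree is at most $2\tau_i$. On a lossy link, the graph consists of disjoint cliques with at most $\tau_i+1$ vertices. In both cases the degrees are at most $\theta_i$. Summing $2\xi_u\xi_t\le\xi_u^2+\xi_t^2$ over the edges gives the first inequality.

For the second, $\Xi_t^2\le\tau_i\sum_{u=s_i(t)}^{t-1}\xi_u^2$. Each $u$ occurs for at most $\tau_i$ values of $t$, and $\tau_i^2\le\tau\theta_i$. ∎

**Lemma 2.** Under (5) and (8), for all $y\in\mathcal R$ and $t\ge0$,
$$\|(K(t)-B^+)y\|_B\le\eta\rho^t\|y\|_*. \tag{10}$$
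Moreover, the restrictions of $K(t)$ to $\mathcal R$ are uniformly bounded.

*Proof:* Put $z_t=(K(t)-B^+)y$ and $v_t=z_{t+1}-z_t$. Since $BB^+y=y$, (6) gives
$$Mv_t=-\sum_iB_iz_{s_i(t)}=-Bz_t+\sum_iB_iw_{i,t},\qquad w_{i,t}=\sum_{u=s_i(t)}^{t-1}v_u. \tag{11}$$
Multiply the vectors by $D^{1/2}$, and multiply $M$ and each $B_i$ by $D^{-1/2}$ on both sides. This preserves (11) and $E_t=\|z_t\|_B^2$, so we may assume $D=I$. Then
$$M+M^T=cI+B,\qquad \sum_i\theta_iB_i\preceq\Theta I,\qquad \|M\|\le m.$$
The last bound is Oswald's [5]. Indeed, repeated bisection of the indices writes $L$ as a sum of $\lceil\log_2d\rceil$ matrices. Each is a direct sum of off-diagonal blocks of $B-\frac\Lambda2I$, and so has norm at most $\Lambda/2$.

Substituting (11) into $E_{t+1}-E_t=2v_t^TBz_t+v_t^TBv_t$ yields
$$E_{t+1}-E_t=-c\|v_t\|^2+2\sum_iv_t^TB_iw_{i,t}. \tag{12}$$
Next let $z_t'$ be the orthogonal projection of $z_t$ onto the range of $B$. Then $\mu\|z_t'\|^2\le E_t=\sum_i\|z_t'\|_{B_i}^2$. Taking the inner product of (11) with $z_t'$ and applying the Cauchy–Schwarz inequality, we get
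$$\sqrt{E_t}\le\frac m{\sqrt\mu}\|v_t\|+\Big(\sum_i\|w_{i,t}\|_{B_i}^2\Big)^{1/2}. \tag{13}$$

Fix $T$, and let $\chi=\rho^{-\tau}$ and $V^2=\sum_{t<T}\rho^{-2t}\|v_t\|^2$. For link $i$, apply Lemma 1 to $\xi_t=\rho^{-t}\|v_t\|_{B_i}$, noting that $\rho^{-t}\|w_{i,t}\|_{B_i}\le\chi\,\Xi_t$. Summing over $i$ gives
$$2\sum_{t<T}\rho^{-2t}\sum_iv_t^TB_iw_{i,t}\le\chi\Theta V^2,\qquad \sum_{t<T}\rho^{-2t}\sum_i\|w_{i,t}\|_{B_i}^2\le\chi^2\tau\Theta V^2.$$
Put $\delta=1-\rho^2$. By (12), (13) and Minkowski's inequality,
$$\begin{aligned}\rho^2(\rho^{-2T}E_T-E_0)&=\sum_{t<T}\rho^{-2t}(E_{t+1}-E_t+\delta E_t)\\&\le\Big[-c+\chi\Theta+\delta\big(m/\sqrt\mu+\chi\sqrt{\tau\Theta}\big)^2\Big]V^2.\end{aligned} \tag{14}$$

By (9), $\tau\delta\le1/3$. Hence $\chi^2\le(1-\tau\delta)^{-1}\le3/2$ and $\chi-1\le(\chi^2-1)/2\le\tau\delta$. As $\Theta<c$, the bracket in (14) is at most
$$\Theta-c+\delta\Big[\tau c+\big(m/\sqrt\mu+\sqrt{3\tau c/2}\big)^2\Big]\le\Theta-c+\delta\big(m/\sqrt\mu+\sqrt{3\tau c}\big)^2=0.$$
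Thus $E_T\le\rho^{2T}E_0$, which proves (10).

Finally, (11) and $\|B_iz\|\le\|B_i\|^{1/2}\|z\|_B$ show that $v_t=(K(t+1)-K(t))y$ decays geometrically. So $K(t)y$ is bounded for each $y\in\mathcal R$. ∎

We now state the main result. Under the holding rule, let $1=t_1<t_2<\cdots$ be the values to which the counter is reset. By (5), $t_{k+1}-t_k\le\tau+1$.

**Theorem 1.** Let the data have any rank, let $x(0)$, $K(0)$ and $\beta\ge0$ be arbitrary, and assume (5) and (8). Under either rule, $x(t)$ converges to a minimizer of (1).

(a) Under the holding rule, $x(t)$ changes only at the times $t_k$, and
$$\|g(t_k)\|_*\le(q+\eta\rho^{t_k})\,\|g(t_k-1)\|_*. \tag{15}$$
If $\beta=0$, then for every $t\ge0$,
$$\|g(t)\|_*\le\max\{1,\eta\}^t\,\rho^{\frac{(t-\tau)(t+1)}{2(\tau+1)}}\,\|g(0)\|_*. \tag{16}$$

(b) Under the prediction rule, $\|g(t)\|=O(q^t)$ if $\beta>0$. If $\beta=0$, then
$$\|g(t)\|\le\rho^{t^2/(2(\tau+1))}e^{O(t)}.$$

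*Proof:* For $y\in\mathcal R$, write
$$(I-HK(t))y=(I-HB^+)y-H(K(t)-B^+)y. \tag{17}$$
On an eigenvector of $H$ with eigenvalue $\lambda>0$, the matrix $I-HB^+$ acts as the scalar $\beta/(\lambda+\beta)\in[0,q]$. Also $\|Hz\|_*=\|z\|_H\le\|z\|_B$. Lemma 2 therefore gives
$$\|(I-HK(t))y\|_*\le(q+\eta\rho^t)\|y\|_*. \tag{18}$$

(a) At iteration $t_k-1$, every stored gradient was computed at the current $x$. Hence $g(t_k)=(I-HK(t_k))g(t_k-1)$, and (15) follows from (18).

If $\beta=0$, then $q=0$, and it remains to bound the sum of the $t_k\le t$ from below. For $t\le\tau$, the exponent in (16) is nonpositive and there is nothing to prove. Otherwise put $h=\tau+1$ and $n=t-\tau$, and let $n'$ be the remainder of $n$ modulo $h$. Every set of $h$ consecutive positive integers contains some $t_k$, so
$$\sum_{t_k\le t}t_k\ge\sum_{j\ge0}\max\{n-jh,0\}=\frac{n(n+h)+n'(h-n')}{2h}\ge\frac{(t-\tau)(t+1)}{2(\tau+1)}.$$
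Multiplying the inequalities (15) gives (16).

(b) Let $e(t)=\hat g(t)-g(t)$. We have $g_i(t)=g_i(s)-\sum_{u=s}^{t-1}H_iK(u+1)\hat g(u)$ for $s\le t$. Comparing with (7),
$$e(t)=\sum_i\sum_{u=s_i(t)}^{t-1}H_i\big(K(u+1)-K(s_i(t))\big)\hat g(u).$$
Put $\gamma_t=\|\hat g(t)\|_*$ and $\bar\gamma_t=\max\{\gamma_u:\max\{0,t-\tau\}\le u\le t\}$. Since $0\preceq H_i\preceq H\preceq B$, we have $\|H_iz\|_*\le\|z\|_B$. By Lemma 2, both $\|e(t)\|_*$ and $\|e(t+1)\|_*$ are at most $2\eta N\tau\rho^{t-\tau}\bar\gamma_t$.

Now $g(t+1)=(I-HK(t+1))\hat g(t)-e(t)$ and $\hat g(t+1)=g(t+1)+e(t+1)$. By (18), there is a constant $C$ independent of $t$ with
$$\max\{\|g(t+1)\|_*,\gamma_{t+1}\}\le q\gamma_t+C\rho^t\bar\gamma_t. \tag{19}$$

If $q>0$, then $U_t=\max_{u\le t}q^{-u}\gamma_u$ satisfies $U_{t+1}\le(1+Cq^{-\tau-1}\rho^t)U_t$. So $U_t$ is bounded, and (19) gives $\|g(t)\|_*=O(q^t)$.

If $q=0$, choose $t_0$ with $C\rho^{t_0}\le1$. For $t\ge t_0$, (19) shows that $\bar\gamma_t$ is nonincreasing, and then that $\bar\gamma_{t+h}\le C\rho^t\bar\gamma_t$. Consequently
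$$\bar\gamma_{t_0+kh}\le C^k\rho^{hk(k-1)/2}\bar\gamma_{t_0}.$$
Taking $k=\lfloor(t-t_0)/h\rfloor$ and using (19) once more proves the claim.

In every case, $\|\hat g(t)\|_*$ is summable and $g(t)\to0$. Since $K(t)$ is bounded on $\mathcal R$, the steps $K(t+1)\hat g(t)$ are summable too. Hence $x(t)$ converges to a point with zero gradient. ∎

For $\tau=0$, estimating (17) in the Euclidean norm gives
$$\|g(t+1)\|\le\big(q+\sqrt{\lambda_1/\lambda_r}\,\eta\rho^{t+1}\big)\|g(t)\|.$$
This is a corrected form of (4) with an explicit rate, and it remains valid for singular $H$ with $\beta=0$. Part (b) shows that the limiting factor $q$ per iteration in (4) survives every bounded delay, provided (8) holds.

**Corollary 1 (Iteration Count).** Use the holding rule with $\beta=0$, $K(0)=0$ and $\omega=2/(1+2\Theta+2\Lambda\ell)$. For $0<\varepsilon<1$, we have $F(x(t))-F^*\le\varepsilon(F(x(0))-F^*)$ as soon as
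$$t\ge\tau+\sqrt{8(\tau+1)\Gamma\ln(1/\varepsilon)},\qquad \Gamma=\frac{2(\Theta+\Lambda\ell)}\mu+3\tau.$$

*Proof:* Here $c=2(\Theta+\Lambda\ell)$, so $m\le c$ and $c-\Theta\ge c/2$. By (9), $1-\rho^2\ge1/(4\Gamma)$. Square (16), and use $\eta\le1$ and $t+1\ge t-\tau$. ∎

A server that waits for all replies pays up to $\tau+1$ rounds per synchronous iteration, which gives a count of order $(\tau+1)\sqrt{(\Lambda\ell/\mu)\ln(1/\varepsilon)}$. Suppose the slow agents hold a small share of the data, so that $\Theta=O(\Lambda\ell)$, and that $\tau\le\Lambda\ell/\mu$. Corollary 1 then saves a factor of order $\sqrt{\tau+1}$.

## V. Worst-Case Examples

This section shows, by analytic examples, that (8) and Corollary 1 are sharp. We use the holding rule with $\beta=0$ and $K(0)=0$.

Fix any link types and bounds $\tau_i$, and any weights $\pi_i\ge0$ summing to one. For a positive definite $H$ with unit diagonal, take $A_i=\sqrt{\pi_i}H^{1/2}$ and $b_i=0$. Then
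$$\Theta=\Lambda\bar\theta,\qquad \bar\theta=\sum_i\pi_i\theta_i.$$
Let $s_i(t)=\max\{0,t-\tau_i\}$ on general links, and $s_i(t)=(\tau_i+1)\lfloor t/(\tau_i+1)\rfloor$ on lossy links. For this schedule, $t_k=1+(k-1)(\tau+1)$. The weighted age $\alpha_t=\sum_i\pi_i(t-s_i(t))$ has long-run average $\bar\theta/2$.

The matrix $Z(t)=I-K(t)H$ satisfies $Z(t+1)=Z(t)-PH\sum_i\pi_iZ(s_i(t))$. So if $u^*PH=\nu u^*$ with $u\neq0$, then
$$u^*Z(t)=y_tu^*,\qquad u^*x(t)=\Big(\prod_{t_k\le t}y_{t_k}\Big)u^*x(0), \tag{20}$$
where $y_0=1$ and $y_{t+1}=y_t-\nu\sum_i\pi_iy_{s_i(t)}$.

**Lemma 3.** If $0<|\nu|\le1/(4\tau+4)$, then $|y_t|\ge e^{-4|\nu|t}$. If also $\sigma=\operatorname{Re}(1/\nu)\in[0,\tau+1]$, then
$$\liminf_{t\to\infty}\frac{\ln|y_t|}t\ge|\nu|^2\Big(\frac{1+\bar\theta}2-\sigma-C_\tau|\nu|\Big),$$
where $C_\tau$ depends only on $\tau$.

*Proof:* The ratios $r_t=y_{t+1}/y_t$ obey
$$r_t=1-\nu\sum_i\pi_i\prod_{j=s_i(t)}^{t-1}r_j^{-1}. \tag{21}$$
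As $(1-2|\nu|)^{-\tau}\le2$, induction shows that they are well defined and that $|r_t-1|\le2|\nu|$. This proves the first claim.

Inserting $r_j=1+O(|\nu|)$ into (21) gives $r_t=1-\nu+O(|\nu|^2)$. Inserting this in turn gives $r_t=1-\nu-\alpha_t\nu^2+O(|\nu|^3)$, with constants depending only on $\tau$. Since $\operatorname{Re}\nu=\sigma|\nu|^2$ and $\operatorname{Re}(\nu^2)=-|\nu|^2+2\sigma^2|\nu|^4$,
$$\ln|r_t|=|\nu|^2\big(\alpha_t+\tfrac12-\sigma+O(|\nu|)\big).$$
Averaging over $t$ proves the second claim. ∎

The next lemma supplies suitable eigenvalues. Its formula is the one suggested by local Fourier analysis [16], and the use of matrices with a large triangular part goes back to [5].

**Lemma 4.** Let $\omega\in(0,2)$ and $\Lambda_0>1$, and let $p$ be nonreal with $0<\operatorname{Re}p<\Lambda_0$. There are real symmetric matrices $H$, with unit diagonal and spectrum in $(0,\Lambda_0)$, for which $PH$ has an eigenvalue arbitrarily close to $2\operatorname{Re}p/(c+\bar p)$.

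*Proof:* Let $\Phi$ map the unit disc conformally onto the strip $0<\operatorname{Re}z<\Lambda_0$, with $\Phi(0)=1$ and $\Phi'(0)>0$. By uniqueness and the symmetry of the strip, $\Phi$ has real Taylor coefficients. Write $p=\Phi(b\zeta_1)$ with $0<b<1$ and $|\zeta_1|=1$.

Truncate the series of $\Phi(b\zeta)$, and approximate $\zeta_1$ by a root of unity $\zeta_0$. This gives a real polynomial
$$\phi(\zeta)=1+2\sum_{j=1}^nh_j\zeta^j$$
with $0<\operatorname{Re}\phi<\Lambda_0$ on the unit circle and with $\phi(\zeta_0)$ as close to $p$ as desired. We may thus assume $\phi(\zeta_0)=p$.

For $d>2n$ with $\zeta_0^d=1$, define the circulant matrix $H$ by
$$(Hv)_k=v_k+\sum_jh_j(v_{k-j}+v_{k+j}),\qquad 0\le k<d,$$
with indices modulo $d$. Its eigenvalues are values of $\operatorname{Re}\phi$ on the unit circle. For $v_k=\zeta^k$, we have
$$\zeta^d(Lv)_k+(L^Tv)_k=\sum_jh_j(\zeta^{d+k-j}+\zeta^{k+j}),$$
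whether or not an index wraps around. Hence $\zeta^dMv=(M-H)v$ whenever
$$\zeta^d\big(c+\phi(1/\zeta)\big)=c-\phi(\zeta). \tag{22}$$
In that case $1-\zeta^d$ is an eigenvalue of $PH$.

Set $\zeta=\zeta_0e^{w/d}$ and let $d\to\infty$. The difference of the two sides of (22) converges, locally uniformly in $w$, to $e^w(c+\bar p)-(c-p)$. This function is nonconstant and has a zero, because $p\ne c$. By Hurwitz's theorem, (22) has solutions with $\zeta^d\to(c-p)/(c+\bar p)$. Then $1-\zeta^d\to2\operatorname{Re}p/(c+\bar p)$. ∎

**Theorem 2.** For any link types, bounds and weights, the following hold in the setting above.

(a) Let $\Lambda_0>1$ and $2/(1+\Lambda_0\bar\theta)<\omega<2$. There is an $H$ with $\Lambda<\Lambda_0$ for which $K(t)$ is unbounded and $\|x(t)\|\to\infty$ for almost every $x(0)$.

(b) Let $d$ be a multiple of $4$. For every sufficiently small $\mu>0$, there is an $H$ with $\Lambda\le3$ and smallest eigenvalue $\mu$ that has the following property. For every $\omega$ satisfying (8) and every $t$, some $x(0)\ne0$ gives
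$$\|g(t)\|_*\ge\exp\Big(-\frac{C\mu\,(t+\tau+1)^2}{(\tau+1)(\Theta+\ell)}\Big)\|g(0)\|_*,$$
where $C$ is an absolute constant.

*Proof:* (a) Since $c<\Lambda_0\bar\theta$, we can fix $a\in(0,\Lambda_0)$ with $c<a\bar\theta$. For $p=a+\mathrm ib$, the number $\nu_0=2a/(c+\bar p)$ tends to zero as $b\to\infty$, while
$$\operatorname{Re}\frac1{\nu_0}=\frac12+\frac c{2a}<\frac{1+\bar\theta}2$$
stays fixed. For large $b$, Lemma 3 therefore gives $|y_t|\to\infty$ for all $\nu$ near $\nu_0$. Lemma 4 provides an $H$ for which $PH$ has such an eigenvalue. By (20), $K(t)$ is unbounded, and $\|x(t)\|\to\infty$ whenever $u^*x(0)\ne0$.

(b) Let $H_0$ be the real symmetric circulant matrix whose eigenvalue at the frequency $\varphi=2\pi k/d$ is $\frac d{d-2}f(\varphi)$. Here $f$ equals $3/2$, $0$ or $1/2$ according as $\cos\varphi$ is positive, zero or negative. Then $H_0$ has unit diagonal and norm at most $3$. Its kernel is spanned by $v=d^{-1/2}(\mathrm i^j)_{0\le j<d}$ and $\bar v$.

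Let $L_0$ be the strictly lower part of $H_0$, and let $S_0=(L_0-L_0^T)/2$. For $\psi=2\pi k/d$ with $0<k<d$,
$$\sum_{j=1}^{d-1}(d-j)\sin j\psi=\frac d2\cot\frac\psi2.$$
Expanding $H_0$ in Fourier vectors and pairing the frequencies $\pi/2\pm\psi$, we obtain $v^*S_0v=-\mathrm is$, where
$$s=\frac1{2(d-2)}\sum_{k=1}^{d/2-1}\cot\frac{\pi k}d\ge\frac18\sum_{k=1}^{d/4}\frac1k.$$
The inequality uses $x\cot x\ge\pi/4$ on $(0,\pi/4]$. Thus $s$ is at least an absolute constant times $\ell$.

Take $H=(1-\mu)H_0+\mu I$, so that $M=\frac12(cI+H)+(1-\mu)S_0$. As $\mu\to0$, the matrix $\mu H^{-1}$ tends to the orthogonal projection $\Pi$ onto the kernel of $H_0$. Therefore
$$\frac{\mu H^{-1}M}{c+\ell}\longrightarrow\frac{\Pi(\frac c2I+S_0)}{c+\ell}\qquad\text{uniformly in }c>0.$$
Since $v^TS_0v=0$, the limit has the eigenvalues $(c/2\pm\mathrm is)/(c+\ell)$. Their modulus is bounded below by a positive absolute constant.

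The spectral radius is uniformly continuous on bounded sets. So for small $\mu$ and every $c>\Theta$, the matrix $PH=(H^{-1}M)^{-1}$ has an eigenvalue $\nu$ with
$$|\nu|\le\frac{C'\mu}{\Theta+\ell}\le\frac1{4\tau+4},$$
where $C'$ is absolute. By (20) and Lemma 3, the map $x(0)\mapsto x(t)$ has an eigenvalue of modulus at least $\exp(-4|\nu|\sum_{t_k\le t}t_k)$. Its operator norm for $\|\cdot\|_H$ is at least as large. The claim follows from $\|g(t)\|_*=\|x(t)\|_H$ and $\sum_{t_k\le t}t_k\le(t+\tau+1)^2/(2\tau+2)$. ∎

By Theorem 1, every such instance with $\Lambda\le\Lambda_0$ converges when $\omega<2/(1+\Lambda_0\bar\theta)$. Part (a) therefore identifies the exact dimension-free threshold. For identical links, $\Theta=\Lambda\bar\theta$ holds for all data, and we obtain the two thresholds stated in Section I.

Part (b) shows that on these instances, for $\varepsilon\le1/2$ and small $\mu$, every $\omega$ in (8) needs order $\sqrt{(\tau+1)(\Theta+\ell)\ln(1/\varepsilon)/\mu}$ iterations. This matches Corollary 1 up to a constant factor.

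## VI. Conclusion

With a correction at the server, distributed IPG-SOR converges superlinearly for data of any rank, under bounded delays and message losses. The range $0<\omega<2/(1+\Theta)$ extends the Ostrowski–Reich range to this setting and cannot be enlarged by any dimension-free bound in terms of $\Theta$. The iteration count of the holding rule is tight up to a constant factor. We have not treated the endpoint of the range or the best threshold in a fixed dimension, and our bounds for the prediction rule are only asymptotic.
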